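\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Zp}{\mathbb{Z}_{(p)}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\Tup}{\operatorname{Tup}}
\newcommand{\BAR}{\operatorname{Bar}}
\newcommand{\Map}{\operatorname{Map}_*}
\newcommand{\im}{\operatorname{im}}
\newcommand{\sd}{\mathsf{sd}}

\begin{document}

\title{Computing the Homotopy Groups of Spheres in Polynomial Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The homotopy groups of spheres have been known to be computable since 1957, but the objects met in computing them, or in evaluating a single ``Brunerie number'', are enormous. In this paper, we show that $\pi_k(\bS^n)$ can be computed in space polynomial in $k$. More generally, for a finite simply connected simplicial set $X$ and a prime $p$, the group $\pi_k(X)\otimes\Zp$, torsion included, can be computed in space and parallel time polynomial in $k$ and $\log N$, where $N$ is the length of the input. For each fixed $k$, this problem is in $\mathsf{NC}$. The same bounds hold for finding the $p$-local relations between given elements of $\pi_k(X)$, and for deciding whether two maps from a $k$-dimensional complex to $X$ are $p$-locally homotopic. It follows that homotopy of simplicial maps between triangulated spheres, of arbitrary dimensions at least $2$, is decidable in polylogarithmic space. The proof organises the Bousfield--Kan resolution into a computation of exponential size but polynomial depth.
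\end{abstract}

\maketitle

\section{Introduction}

The homotopy group $\pi_k(X)$ records the ways in which a $k$-dimensional sphere can be mapped into a space $X$, up to continuous deformation. When $X$ is a finite simply connected complex, it is a finitely generated abelian group, and so it is one finite piece of data determined by another. Passing from the space to the group is nevertheless among the hardest calculations in topology. Even the groups $\pi_k(\bS^n)$, which consist almost entirely of torsion, are known only in a limited range. This paper is about the amount of memory that such a calculation requires.

The question has taken a very concrete form in homotopy type theory, where constructive proofs can be run as programs. Brunerie~\cite{Bru16} defined an integer $\beta$ by the equation
\[
  [i_2,i_2]=\beta\cdot\mathsf{hopf}\qquad\text{in }\pi_3(\bS^2),
\]
proved that $\pi_4(\bS^3)\cong\ZZ/\beta\ZZ$, and proposed to find $\beta$ by running its definition. Ljungstr\"om and M\"ortberg~\cite{LM23} report that this evaluation had defeated all attempts. They obtained the value $-2$ by machine after simplifying the definition by hand, and they ask whether other Whitehead products can be treated in the same way. Their experience raises a problem which is independent of any proof assistant. What resources does it take to compute a group $\pi_k(\bS^n)$, and to evaluate the relations between explicitly given elements of it, when $k$ is arbitrary?

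The first general algorithm is due to Brown~\cite{Bro57}, and others have come from the theory of effective homology~\cite{RS02}. \v{C}adek, Kr\v{c}\'al, Matou\v{s}ek, Vok\v{r}\'inek and Wagner summarised the situation as follows:
\begin{quote}
\emph{The computation of the higher homotopy groups is generally considered very hard. The running time for the algorithms mentioned above has apparently never been analyzed.} \cite[Section~1]{CKM14}
\end{quote}
They proved that $\pi_k(X)$ is computable in polynomial time for each \emph{fixed} $k$, and Filakovsk\'y and Vok\v{r}\'inek~\cite{FV20} did the same for deciding whether two maps are homotopic. These results do not bound the dependence on $k$. When $k$ is part of the input, computing $\pi_k(X)$ is $\#\mathsf P$-hard by a theorem of Anick~\cite{Ani89}, and $\mathsf W[1]$-hard by one of Matou\v{s}ek~\cite{Mat13}.

We show that very little memory is needed. Let $X$ be a finite simply connected simplicial set, $p$ a prime and $N$ the length of the input. Theorem~\ref{thm:main} says that each of the following can be done in space $(k\log N)^{O(1)}$, and by uniform circuits of that depth and of size $N^{k^{O(1)}}$:
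\begin{itemize}
\item computing $\pi_k(X)\otimes\Zp$, that is, the rank and the $p$-primary torsion of $\pi_k(X)$;
\item computing all $\Zp$-linear relations between given maps from triangulated $k$-spheres to $X$;
\item deciding whether two maps from a complex of dimension at most $k$ to $X$ become homotopic in the localisation $X_{(p)}$.
\end{itemize}
These problems can therefore be solved in polynomial space when $k$ is given in unary, and they lie in $\mathsf{NC}$ when $k$ is fixed. For spheres, the prime can be removed: the whole group $\pi_k(\bS^n)$ is computable in space $k^{O(1)}$, and homotopy of maps between triangulated spheres of dimensions at least $2$ is decidable in space $(\log N)^{O(1)}$. We know of no earlier polynomial space bound which covers torsion, even for spheres.

The obstacle to such a bound is the length of the chains of dependent operations. Exponentially large objects need not be stored, since their bits can be recomputed on demand, provided that these chains have polynomial length. In a Postnikov tower, each stage is a twisted product, and its analysis calls the preceding stage several times in succession. A direct count then gives chains of length exponential in $k$.

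We use instead the Bousfield--Kan resolution~\cite{BK72}, whose terms are obtained by applying the free module functor repeatedly to $X$. These terms are not twisted, and we show that each application only \emph{adds} a polynomial to the length of the computation. Three operations whose usual algorithms are sequential must also be made parallel: contracting the bar construction of $\Zp$, raising a loop to a power with exponentially many digits, and computing Smith normal forms over $\Zp$.

Several ideas come from earlier work. The use of the Bousfield--Kan resolution as an algorithm is due to Romero and Sergeraert~\cite{RS17}. The first contraction of $K(\ZZ,1)$ which is polynomial in the number of digits was found by Kr\v{c}\'al, Matou\v{s}ek and Sergeraert~\cite{KMS13}; we need a different one. Our treatment of fundamental groups of mapping spaces adapts the polycyclic method of~\cite{FV20}.

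\subsection*{Outline}
Section~\ref{sec:steps} sets up the cost model and the linear algebra. In Section~\ref{sec:em}, we compute with chains on Eilenberg--MacLane spaces. Section~\ref{sec:bk} iterates this construction and introduces the tower which approximates $X$, and Section~\ref{sec:loops} computes with paths and loops in that tower. The main theorem and its consequences are proved in Section~\ref{sec:main}. Section~\ref{sec:conclusion} closes with some remarks and questions.

\subsection*{Scope}
Our inputs are simplicial sets and maps, and we make no claim about the cost of normalisation in a proof assistant. The proofs are classical and have not been formalised. We have not tried to optimise the polynomials.

\section{Computing with large objects in small space}
\label{sec:steps}

In this section, we fix the language in which costs will be measured. The input consists of an integer $k\geq 2$ in unary, a prime $p$ in binary, and some finite simplicial sets and maps. These are given by listing the nondegenerate simplices with their faces and images, and $N$ denotes the total length. In particular, a simplicial complex is given by the list of all its simplices, so that $N\geq 2^k$ if it has dimension $k$.\footnote{A map $\varphi$ of simplicial complexes need not preserve the orders of the vertices. In that case we subdivide its source barycentrically and send the barycentre of $\sigma$ to the largest vertex of $\varphi(\sigma)$. This multiplies the size by $k^{O(k)}$, which affects none of our bounds.} Simple connectivity is a promise which is not checked. Space means work space, the output being written on a separate tape.

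We write $R=\Zp$ for the ring of fractions with denominator prime to $p$. A quantity is \emph{small} if it is at most $N^{k^{O(1)}}$.

\subsection{Steps and short procedures}

Our data are nested lists of integers, of nesting depth $k^{O(1)}$. Elements of $R$ are stored as numerators over one common denominator $D$, prime to $p$, which is shared by all the data. Fractions are never reduced, and $D$ is only ever replaced by a multiple of itself. The \emph{height} of the data is the largest number of bits of an integer in them, including $D$. Their \emph{width} is the largest length of a list.

\begin{defi}[Steps]\label{def:step}
Fix a sufficiently large polynomial $c=c(k)$. An operation is a \emph{step} if, whenever $b\geq N$ and $w\leq 2^b$ bound the height and width of its input,
\begin{enumerate}
\item its output has height at most $N^cb$ and width at most $b^cw$, and
\item it is computed by a uniform Boolean circuit of size $(bw)^{k^{O(1)}}$ and depth $(k\log(bw))^{O(1)}$.
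\end{enumerate}
A procedure is \emph{short} if it is a sequence of $k^{O(1)}$ steps.
\end{defi}

Only finitely many kinds of step will occur, so $c$ and the implied constants can be chosen once and for all. The essential point is that the new height is linear in $b$ and the new width is linear in $w$.

\begin{lem}\label{lem:short}
On inputs of length $N$, a short procedure is computed by a uniform circuit of size $N^{k^{O(1)}}$ and depth $(k\log N)^{O(1)}$. It can thus be executed in space $(k\log N)^{O(1)}$.
\end{lem}
\begin{proof}
Put $b_i=N^{ci+1}$, $w_0=N$ and $w_{i+1}=b_i^cw_i$. If $w_i\leq 2^{b_i}$, then $w_{i+1}\leq 2^{(c+1)b_i}\leq 2^{b_{i+1}}$. By induction, $b_i$ and $w_i$ bound the height and width after $i$ steps. Both are small for $i=k^{O(1)}$, so we may pad the data to these bounds and compose the circuits. The last statement is the depth-first evaluation of a uniform circuit~\cite{Bor77}.
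\end{proof}

We recognise steps by means of three observations. First, sorting, iterated sums and products of integers, division with remainder, iterated matrix products and determinants have uniform circuits of polynomial size and polylogarithmic depth~\cite{Coo85}. The same follows for $p$-adic valuations, by testing all powers of $p$ at once. It also follows for determinants over $\ZZ[x,y,z]$ of polynomial degree, by substituting large powers of $2$ for the variables.

Second, consider a linear map on formal sums. Suppose that its value on one generator has $b^{k^{O(1)}}$ terms, has height $N^{k^{O(1)}}b$ and can be computed within the bounds of~(2). Then the map is a step. Indeed, adding up coefficients costs only $\log w+k^{O(1)}\log b$ further bits, and $\log w\leq b$.

Third, we may apply a step simultaneously to all the sublists at a given nesting level, and keep a copy of the old data. This is again a step, with the same $c$. Here we use that all our steps, except for Smith normal forms, change $D$ only by raising it to a power $k^{O(1)}$ which is known in advance. Smith normal forms will only be applied to a small number of matrices at a time.

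\subsection{Smith normal forms}

The next lemma extends the parallel computation of ranks~\cite{Mul87} to the ring $R$.

\begin{lem}[Local Smith normal form]\label{lem:smith}
Let $M$ be a matrix over $R$ with at most $m$ rows and columns and of height at most $b$, where $p<2^b$. There are invertible matrices $U,V$ over $R$ with
\[
  UMV=\operatorname{diag}(p^{e_1},\dots,p^{e_r},0,\dots,0),\qquad e_1\leq\dots\leq e_r,
\]
such that $U^{\pm1}$ and $V^{\pm1}$ have height $m^{O(1)}b$. They are computed by a uniform circuit of size $(mb)^{O(1)}$ and depth $(\log mb)^{O(1)}$.
\end{lem}
\begin{proof}
We may assume that $M$ is an integer matrix. Let $v$ be the $p$-adic valuation, extended to polynomials by taking the minimum over the coefficients. The least valuation of an $i\times i$ minor of $M$ is $\nu_i=e_1+\dots+e_i$. Let $W_i(x)$ be the matrix with $i$ columns, and as many rows as the context demands, whose $(s,t)$ entry is $x^{st}$. We use an observation of Gabizon and Raz~\cite{GR08}:
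\begin{equation}\label{eq:GR}
  \det(PW_i(x))\neq0\quad\text{if $P$ has $i$ rows and rank $i$ over a field.}
\end{equation}
To see this, row-reduce $P$ so that its rows have their last nonzero entries in columns $s_1<\dots<s_i$. The $(a,t)$ entry of the product then has degree $s_at$. By the rearrangement inequality, the diagonal term is the only term of greatest degree in the determinant.

\emph{The exponents.} Over a discrete valuation ring, a matrix $P$ with $i$ rows and rank $i$ factors as $P_0P'$, where $P_0$ is an $i\times i$ submatrix whose determinant has least valuation. The matrix $P'$ is integral by Cramer's rule, and it contains an identity matrix. Applying \eqref{eq:GR} over the residue field gives $v(\det PW_i(x))=v(\det P_0)$. Use this first over $\ZZ[y]_{(p)}$ for $P=W_i(y)^{T}M$, and then over $R$ for the transposes of the $i$-column submatrices of $M$. We get
\[
  v\bigl(\det(W_i(y)^{T}MW_i(x))\bigr)=\nu_i\qquad(i\leq r),
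\]
while the determinant vanishes for $i>r$. This computes $r$ and all the $e_i$.

\emph{The pivots.} Call $i$ a \emph{break} if $i=r$ or $e_i<e_{i+1}$. Fix, without computing it, a factorisation $M=U'\Delta V'$ with $U',V'$ invertible and $\Delta$ the Smith normal form. Let $U_i$ consist of the first $i$ columns of $U'$, and $V_i$ of the first $i$ rows of $V'$, both reduced modulo $p$. At a break, the Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
  p^{-\nu_i}\det(PMQ)\equiv\det(PU_i)\det(V_iQ)\pmod p
\end{equation}
for all integer polynomial matrices $P$ with $i$ rows and $Q$ with $i$ columns. Let $I_i$ be the set of rows of $U_i$ which are not in the span of the preceding rows, and define $J_i$ likewise from the columns of $V_i$. These sets have $i$ elements and increase with $i$. By \eqref{eq:CB}, the minor of $M$ on $I_i\times J_i$ has valuation $\nu_i$ at each break.

To find $I_i$, we need the rank $\rho$ of the first $s$ rows of $U_i$, for every $s$. Let $Z_s$ be the diagonal matrix which multiplies these rows by a variable $z$. After column operations, $i-\rho$ columns of $U_i$ vanish in the first $s$ rows. Hence $\det(W_i(y)^TZ_sU_i)$ has degree at most $\rho$ in $z$. Its coefficient of $z^\rho$ is $\det(W_i(y)^TU'')$ for a block diagonal matrix $U''$ of rank $i$, and this is nonzero by \eqref{eq:GR}. By \eqref{eq:CB} and \eqref{eq:GR}, the rank $\rho$ is therefore the degree in $z$ of
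\[
  p^{-\nu_i}\det(W_i(y)^TZ_sMW_i(x))\bmod p.
\]
We compute these degrees for all $s$ and all breaks at once, and we find the $J_i$ in the same way.

\emph{Elimination.} Permute the rows and columns so that $I_i=J_i=\{1,\dots,i\}$ at each break. If $i$ is the first break, then $p^{-e_1}M$ is integral and its leading $i\times i$ block is invertible over $R$. We can therefore clear the first block row and column over $R$. The Schur complement has exponents $e_{i+1},\dots,e_r$, and its leading minor at a later break $i'$ has the least possible valuation $\nu_{i'}-\nu_i$. By induction, block elimination writes $M=L\Delta'L'$. Here $L$ and $L'$ are block unitriangular over $R$, and each nonzero block of the block diagonal matrix $\Delta'$ is a power of $p$ times an invertible matrix.

The Schur complement at any break is $M_{22}-M_{21}M_{11}^{-1}M_{12}$, where $M_{11}$ is the corresponding leading block of $M$ itself. All of them can thus be computed at once. So $U^{\pm1}$ and $V^{\pm1}$ arise from a bounded number of rounds of matrix products and inversions, each of which multiplies the height by $m^{O(1)}$. Their entries lie in $R$, so any power of $p$ in the resulting common denominator can be cancelled.
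\end{proof}

In particular, computing the Smith normal forms of a small number of matrices of small dimensions is a step. For such matrices, a bounded number of steps suffices to find bases of kernels, to solve linear systems and to present homology modules.

\subsection{Chain complexes and their models}

We write $\NN A$ for the normalised complex of a simplicial $R$-module $A$, and $\Gamma$ for the inverse Dold--Kan functor. For a pointed simplicial set $K$, put $\tR[K]=R[K]/R[*]$, $C(K)=\NN R[K]$ and $\tC(K)=\NN\tR[K]$. Only degrees $O(k)$ will be used, and the words ``small'' and ``short'' always refer to this range.

\begin{defi}[Models]
A \emph{model} of a complex $C$ in a complex $Q$ consists of quasi-isomorphisms $f:C\to Q$ and $g:Q\to C$ and a homotopy $h$ with $1-gf=\partial h+h\partial$. It is a \emph{contraction} if $fg=1$.

A \emph{simplicial model} of a simplicial module $A$ in $B$ consists of linear weak equivalences $f:A\to B$ and $g:B\to A$ and a homotopy $h:A\times\Delta^1\to A$ from the identity to $gf$ which is linear in $A$.

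A model of either kind is \emph{short} if $f$, $g$ and $h$ are evaluated by short procedures.
\end{defi}

Models of complexes compose by the rule $(f'f,\,gg',\,h+gh'f)$. We use three classical natural constructions \cite{EM54,DP61,May67}. They are the splitting of $\NN A$ off the unnormalised complex, the isomorphism $\Gamma\NN A\cong A$, and the Eilenberg--Zilber contraction of the normalised diagonal of a bisimplicial module onto its normalised total complex. The two chain maps of the last are the Alexander--Whitney map $\mathsf{AW}$ and the shuffle map $\nabla$. In degree $q$, all the maps involved are explicit integer combinations of $2^{O(q)}$ simplicial operators, so applying one of them is a step.

A short model of $\NN A$ in $\NN B$ gives a short simplicial model of $A$ in $B$. To obtain it, view $h$ as a chain map $\NN A\otimes C(\Delta^1)\to\NN A$, precompose this with $\mathsf{AW}$, and apply $\Gamma$ to all three maps.

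Finally, we need the perturbation lemma~\cite{Gug72}. Let $(f,g,h)$ be a contraction of $C$ onto $Q$ with $fh=0$, $hg=0$ and $hh=0$. Let $\partial+\delta$ be another differential on $C$, with $\delta h$ locally nilpotent, and put $\Psi=\sum_{n\geq0}(-\delta h)^n\delta$. Then
\begin{equation}\label{eq:pert}
  (f-f\Psi h,\quad g-h\Psi g,\quad h-h\Psi h)
\end{equation}
is a contraction of $(C,\partial+\delta)$ onto $(Q,\partial+f\Psi g)$. The three side conditions can always be arranged by replacing $h$ with $h'\partial h'$, where $h'=(1-gf)h(1-gf)$~\cite{LS87}.

\section{First results on Eilenberg--MacLane spaces}
\label{sec:em}

In this section, we construct short models for the chains on $K(R,1)$, on $K(R^m,1)$, and finally on connected simplicial modules.

\subsection{The halving map}

For an abelian group $V$, let $\Tup(V)$ be the complex of $R$-modules spanned by the tuples $(x_0,\dots,x_q)$ in $V$, modulo those with two equal consecutive entries. Its differential is the alternating sum of the deletions. Its quotient by translations is the normalised bar complex $\BAR(V)=C(K(V,1))$, whose generators we write $[a_1|\cdots|a_q]$ with $a_i=x_i-x_{i-1}$. For $V\subseteq\mathbb Q$, the \emph{diameter} of a generator is $\max x_i-\min x_i$.

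Let $\phi$ be a chain endomorphism of $\Tup(V)$ which is the identity in degree $0$. Writing $*$ for concatenation, put
\[
  \theta_\phi(x_0,\dots,x_q)=\sum_{i=0}^q(-1)^i\,\phi(x_0,\dots,x_i)*(x_i,\dots,x_q).
\]
Then
\begin{equation}\label{eq:prism}
  1-\phi=\partial\theta_\phi+\theta_\phi\partial.
\end{equation}
This is the usual prism calculation. It uses only that $\phi$ is a chain map and that $\partial(u*u')=\partial u*u'-(-1)^{|u|}u*\partial u'$, where the boundary of a vertex is read as the empty tuple. If $\phi$ commutes with translations, then $\phi$ and $\theta_\phi$ descend to $\BAR(V)$.

We use two such maps for $V=\ZZ$. The first, $\kappa$, sends $(x,y)$ to the signed sum of the edges $(i,i+1)$ leading from $x$ to $y$, and vanishes in degrees above $1$. Thus $\kappa[a]=a[1]$. The second is a rounded edgewise subdivision.

\begin{defi}[The halving map]
The chain map $\sd$ is the composite
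\[
  \Tup(\ZZ)\xrightarrow{\ \text{diagonal}\ }\Tup(\ZZ^2)\xrightarrow{\ \nabla\circ\mathsf{AW}\ }\Tup(\ZZ^2)\xrightarrow{\ (x,y)\mapsto\lfloor(x+y)/2\rfloor\ }\Tup(\ZZ).
\]
For $\ell\geq0$, we put $H_\ell=\theta_{\sd}(1+\sd+\dots+\sd^{\ell-1})+\theta_\kappa\sd^\ell$, an operator on $\BAR(\ZZ)$.
\end{defi}

\begin{lem}\label{lem:halving}
If $z\in\BAR(\ZZ)$ is a cycle of degree $q\geq1$ with $\kappa z=0$, then $\partial H_\ell z=z$. Let $\sigma$ be a generator of degree $q$ and diameter at most $2^\ell$. Then $H_\ell\sigma$ has at most $(\ell+1)\,q!\,2^{O(q)}$ terms, with integer coefficients of $O(q(\ell+1))$ bits, and none has larger diameter than $\sigma$. It is computed by a uniform circuit of size polynomial, and depth polylogarithmic, in $(\ell+1)\,q!\,2^q$.
\end{lem}
\begin{proof}
By \eqref{eq:prism}, $\partial H_\ell z=z-\kappa\,\sd^\ell z$. The cycle $z-\sd^\ell z$ is a boundary, and $\kappa$ vanishes in degree $q+1$. Hence $\kappa\,\sd^\ell z=\kappa z=0$.

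Let $\sigma=[a_1|\cdots|a_q]$. Each of the $2^q$ terms of $\sd\,\sigma$ comes from a path in $\ZZ^2$ whose steps change one coordinate by some $a_j$, with each index $j$ used once. Its entries are thus a permutation of the numbers $a_j/2$, each rounded up or down. By induction, $\sd^i\sigma$ lies in the span of the generators whose entries are a permutation of the numbers $a_j/2^i$, each rounded up or down. There are at most $q!\,2^q$ of these. So $\sd^i\sigma$ is given by a product of $i$ explicit matrices of that size, and its coefficients are at most $2^{qi}$ in absolute value.

For $i=\ell$, all entries are $\pm1$, and $\theta_\kappa$ has at most one term on such a generator. The operator $\theta_{\sd}$ has fewer than $2^{q+1}$ terms on any generator. None of these operators produces a vertex outside the interval spanned by the given vertices.
\end{proof}

\subsection{Circles and tori}

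To pass from $\ZZ$ to $R$, we must assign a denominator to each fraction. We cannot use lowest terms, since no fast parallel algorithm for greatest common divisors is available. We therefore let the computation choose the denominators as it goes.

\begin{prop}[The circle]\label{prop:circle}
The complex $\BAR(R)$ has a contraction onto $R\oplus Re$, with $|e|=1$ and zero differential, whose three maps are steps.
\end{prop}
\begin{proof}
Let $f$ and $g$ be the identity in degree $0$. Put $f[r]=re$ and $g(e)=[1]$, and let $f$ vanish in higher degrees.

Suppose for the moment that we are given positive integers $D_0\mid D_1\mid\cdots$, prime to $p$, with $R=\bigcup_tD_t^{-1}\ZZ$. For a generator $\sigma$ of positive degree, let $t$ be least such that its entries lie in $D_t^{-1}\ZZ$. Let $\ell$ be least such that $2^\ell\geq D_t\max(1,\operatorname{diam}\sigma)$. Identify $D_t^{-1}\ZZ$ with $\ZZ$ by scaling, and define recursively
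\[
  h(\sigma)=H_\ell(z_\sigma),\qquad z_\sigma=\sigma-gf\sigma-h\partial\sigma,
\]
with $h=0$ in degree $0$. By induction, $z_\sigma$ is a cycle whose generators have entries in $D_t^{-1}\ZZ$ and diameter at most $\max(1,\operatorname{diam}\sigma)$. It is killed by $\kappa$. This is automatic in degrees above $1$, while $z_{[r]}$ scales to $[D_tr]-r[D_t]$. Lemma~\ref{lem:halving} gives $\partial h\sigma=z_\sigma$, as required.

To evaluate $h(\sigma)$ in degree $q$, we evaluate $h$ on all faces of $\sigma$, one dimension at a time. We have $\ell=O(b)$, and each of the $q$ rounds multiplies the number of terms by at most $(\ell+1)\,q!\,2^{O(q)}$ and adds $O(q(\ell+1))$ bits. So $h(\sigma)$ has $b^{k^{O(1)}}$ terms and height $k^{O(1)}b$, and $h$ is a step.

It remains to choose the $D_t$. We take them to be the successive values of the common denominator during the whole run of the algorithm, and we keep a record of them. Whenever $h$ is called, the entries of its argument lie in $D^{-1}\ZZ$ for the current value $D$. The answer therefore depends only on values already recorded. Continue the final record in any way to a sequence with $R=\bigcup_tD_t^{-1}\ZZ$. Then all the calls made during the run agree with the single linear map $h$ defined by this sequence.
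\end{proof}

\begin{prop}[Tori]\label{prop:torus}
For small $m$, the complex $\BAR(R^m)$ has a short contraction onto the exterior algebra $\Lambda(R^m)=(R\oplus Re)^{\otimes m}$ with zero differential.
\end{prop}
\begin{proof}
The $m$-fold maps $\mathsf{AW}:\Tup(R^m)\to\Tup(R)^{\otimes m}$ and $\nabla$ commute with translations and satisfy $\mathsf{AW}\circ\nabla=1$. Together with $\theta_{\nabla\circ\mathsf{AW}}$, they give a contraction of $\BAR(R^m)$ onto $\BAR(R)^{\otimes m}$. In degree $q$, the terms of $\mathsf{AW}$ are indexed by the at most $m^q$ monotone maps $\{1,\dots,q\}\to\{1,\dots,m\}$, and $\nabla$ has at most $q!$ terms. So these three maps are steps.

Compose this with the tensor power of Proposition~\ref{prop:circle}, whose homotopy is $\sum_i(gf)^{\otimes(i-1)}\otimes h\otimes1^{\otimes(m-i)}$. A generator of degree $q$ has at most $q$ factors of positive degree, and $f$ and $g$ take generators to multiples of generators. So the maps of the tensor power are steps as well.
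\end{proof}

\subsection{Simplicial modules}

Let $E$ be a complex of finitely generated free modules with $E_0=0$. Let $G$ be the simplicial module obtained by lowering the degrees of $E$ by one and applying $\Gamma$. We write $B(E)$ for the diagonal of the bisimplicial module $(i,j)\mapsto K(G_i,1)_j=(G_i)^j$. Equivalently, $B(E)=G\otimes\tR[\Delta^1/\partial\Delta^1]$. By Eilenberg--Zilber, $\NN B(E)$ contracts onto $E$. Exchanging the two chain maps gives a model of $E$ in $\NN B(E)$ with $h=0$.

\begin{defi}[Minimal complexes]
A complex $E$ of finitely generated free modules is \emph{minimal} if, for every $q$, the rank of $E_q$ is the least number of generators of $H_q(E)$ plus the least number of generators of the torsion of $H_{q-1}(E)$.
\end{defi}

\begin{lem}\label{lem:minimal}
Let $A$ be a connected simplicial module. Suppose that $\NN A$ has a short model in a complex $Q$ of free modules of small rank, with given differential. Then a short procedure computes a minimal complex $E$ with $E_0=0$, and $A$ has a short simplicial model in $B(E)$.
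\end{lem}
\begin{proof}
One Smith normal form in each degree splits $Q_q$ into the cycles and a complement. A second diagonalises the map from the complement in degree $q+1$ to the cycles in degree $q$. This writes $Q$ as a sum of complexes $R$ and $R\xrightarrow{d}R$. Discarding those with $d$ a unit gives a contraction onto a minimal complex $E$. Now compose the models of $\NN A$ in $Q$, of $Q$ in $E$ and of $E$ in $\NN B(E)$, and pass to the simplicial model.
\end{proof}

\begin{prop}[One application of $\tR$]\label{prop:stage}
Let $E$ be a given minimal complex of small rank with $E_0=0$. A short procedure computes a minimal complex $E'$ with $E'_0=0$, and $\tR[B(E)]$ has a short simplicial model in $B(E')$.
\end{prop}
\begin{proof}
Apply Eilenberg--Zilber to the free module on the bisimplicial set $(G_i)^j$, and then undo the normalisation in the direction $i$. This gives a short model of $\tC(B(E))$ in
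\[
  P=\bigoplus_{i\geq0,\ j\geq1}\BAR_j(G_i).
\]
The differential of $P$ is $(-1)^i\partial+\delta$, where $\partial$ is the bar differential and $\delta$ is the alternating sum of the maps induced by the faces of $G$. The row $j=0$ belongs to the base point and has been split off.

Each $G_i$ is free of small rank. If we ignore $\delta$, Proposition~\ref{prop:torus} therefore contracts $P$ onto $Q=\bigoplus_{i\geq0,\,j\geq1}\Lambda^j(G_i)$, which has small rank. This contraction preserves $i$, whereas $\delta$ lowers it. So the series $\Psi$ in \eqref{eq:pert} has $O(k)$ nonzero terms, and the perturbed contraction is short. We find the matrix of the perturbed differential by evaluating it on all basis elements of $Q$ at once. Lemma~\ref{lem:minimal} completes the proof.
\end{proof}

To know this model up to a given degree, we need $E$ only in a bounded number of further degrees. We will apply the proposition $k$ times, so all degrees remain $O(k)$.

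\section{The Bousfield--Kan resolution}
\label{sec:bk}

From now on, $X$ is the simply connected input, pointed by a vertex. Put $A_0=X$ and $A_{s+1}=\tR[A_s]$. We store a simplex of $A_{s+1}$ as a list of pairs, each consisting of a coefficient and a simplex of $A_s$. Simplicial operators act on the innermost entries, and a linear combination is a concatenation of rescaled lists. Different lists may denote the same simplex, but we will never need to compare them.

\subsection{Small models for the iterated free modules}

Let $E_1$ be the minimal complex obtained from $\tC(X)$ by Lemma~\ref{lem:minimal}, and put $E_{s+1}=E_s'$. The complex $Q$ in Proposition~\ref{prop:stage} raises ranks to a power $O(k)$, and doing this $k$ times would be fatal. Minimality prevents it.

\begin{lem}[Ranks]\label{lem:ranks}
The rank of $(E_s)_q$ is at most $(5^sN)^q$.
\end{lem}
\begin{proof}
Let $e_s(t)=\sum_q\operatorname{rank}(E_s)_q\,t^q$, and write $\ll$ for coefficientwise inequality. Let $\mathbb F$ be a residue field of $R$ and $Z$ a cyclic $R$-module. Let $u_n$ be the reduced Poincar\'e series of $K(Z,n)$ over $\mathbb F$. We have $u_1\ll t/(1-t)$, and the bar spectral sequence gives $u_{n+1}\ll tu_n/(1-tu_n)$. By induction,
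\[
  u_n\ll\frac{t^n}{1-t-\dots-t^n}\ll\frac{t^n}{1-2t}.
\]
The space $B(E_s)$ is equivalent to a product of spaces $K(Z,n)$, with at most $\operatorname{rank}(E_s)_n$ factors for each $n\geq1$. Its Poincar\'e series over $\mathbb F$ is therefore $\ll\exp(e_s/(1-2t))$. The least number of generators of a finitely generated $R$-module is its greatest dimension over a residue field. So universal coefficients and minimality give
\[
  e_{s+1}\ll(1+t)\Bigl(\exp\frac{e_s}{1-2t}-1\Bigr).
\]
If $t\leq1/4$ and $e_s(t)\leq1/2$, the right-hand side is at most $5e_s(t)$.

Now fix $s$ and take $t=1/(5^sN)$. Since $e_1(t)\leq Nt=5^{-s}$, induction gives $e_i(t)\leq5^{i-1-s}$ for $i\leq s$. In particular $e_s(t)\leq1$, which proves the claim.
\end{proof}

\begin{thm}\label{thm:models}
For $1\leq s\leq k+1$, the module $A_s$ has a short simplicial model $(f_s,g_s,h_s)$ in $B(E_s)$, and the latter is free of small rank in each degree $O(k)$.
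\end{thm}
\begin{proof}
By Lemma~\ref{lem:ranks}, one small bound on the ranks serves for all $s$. Hence one polynomial $L=L(k)$ bounds the number of steps in all our uses of Lemma~\ref{lem:minimal} and Proposition~\ref{prop:stage}. We first compute the complexes $E_s$ and the associated matrices, in $O(kL)$ steps.

The case $s=1$ is Lemma~\ref{lem:minimal}. Let $(f',g',h')$ be the simplicial model of $\tR[B(E_s)]$ in $B(E_{s+1})$. Define
\begin{align*}
  f_{s+1}&=f'\circ\tR[f_s],\qquad\qquad g_{s+1}=\tR[g_s]\circ g',\\
  h_{s+1}(x,\tau)&=\tR[h_s(-,\tau)](x)-\tR[g_sf_s](x)+\tR[g_s]\bigl(h'(\tR[f_s](x),\tau)\bigr).
\end{align*}
The maps $f_s$, $g_s$ and $h_s(-,\tau)$ are linear, hence pointed, so these formulas make sense. The first two define weak equivalences. The third gives $x$ at $\tau=0$ and $g_{s+1}f_{s+1}x$ at $\tau=1$.

The functor $\tR$ applies a procedure simultaneously to all entries of a list, so it does not change the number of steps. Thus $f_s$ and $g_s$ take at most $sL$ steps. The formula for $h_{s+1}$ calls $h_s$ only once, and uses $O(sL)$ further steps. So $h_s$ takes $O(s^2L)$ steps.
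\end{proof}

\subsection{The tower}

For $S\subseteq\{0,\dots,k\}$, let $A^S=\Phi_0\cdots\Phi_k(X)$, where $\Phi_i$ is $\tR$ if $i\in S$ and the identity otherwise. Thus $A^S=A_{|S|}$. The unit $x\mapsto1\cdot x$ makes $S\mapsto A^S$ a cube of pointed simplicial sets. Its maps insert singleton lists, so they are steps.

\begin{defi}[The tower]
Let $\Delta^S$ be the simplex with vertex set $S$. A $q$-simplex of $T^j$ is a family of maps $\Delta^S\times\Delta^q\to A^S$, for $1\leq|S|\leq j$, which is compatible with inclusions of subsets. We point $T^j$ by the zero family and write $T=T^{k+1}$.
\end{defi}

Note that $T^0$ is a point. There is a map $X\to T$ whose components are constant in the direction of $\Delta^S$.

\begin{prop}[Convergence]\label{prop:conv}
The map $X\to T$ induces an isomorphism $\pi_k(X)\otimes R\cong\pi_k(T)$. Two maps from a simplicial set of dimension at most $k$ to $X$ become homotopic in $T$ if and only if they become homotopic in $X_{(p)}$.
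\end{prop}
\begin{proof}
For nonempty $S$, the $A^S$ are Kan complexes, and the $\Delta^S$ form a cofibrant diagram of contractible spaces. So $T$ is the homotopy limit of the punctured cube. We use the following consequence of Dundas' higher Hurewicz theorem \cite[2.6]{Dun97}, which is stated in \cite[Remark~3.20]{BH19}. For any simply connected $X'$, the map from $X'$ to the homotopy limit of the corresponding punctured $(k+1)$-cube built from $\widetilde\ZZ$ is $(k+3)$-connected.

Apply this to $X'=X_{(p)}$. A simply connected $p$-local space has $p$-local reduced homology. By induction on $s\geq1$, the natural maps $\widetilde\ZZ^sX_{(p)}\to\tR^sX_{(p)}\leftarrow\tR^sX$ are therefore weak equivalences. Hence, up to weak equivalence, $X\to T$ is the localisation followed by a $(k+3)$-connected map.
\end{proof}

Let $Y$ be a pointed simplicial set of dimension at most $k$ with a small number of nondegenerate simplices, and put $M^j=\Map(Y,T^j)$. Let $F^j$ be the simplicial module whose $q$-simplices are the families of maps
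\[
  \Delta^S\times Y\times\Delta^q\to A_j\qquad(|S|=j)
\]
which vanish on $\partial\Delta^S\times Y\times\Delta^q$ and on $\Delta^S\times*\times\Delta^q$. It acts freely on $M^j$ by addition in the components with $|S|=j$. Two simplices have the same image in $M^{j-1}$ exactly when they differ by this action. The projection $M^j\to M^{j-1}$ is a pullback of restriction maps from $\Delta^S$ to $\partial\Delta^S$, so it is a Kan fibration. It is thus a principal $F^j$-fibration over a union of components.

Fix a pointed map $\varphi:Y\to T$, use its images as base points, and put $\Pi_j=\pi_1(M^j,\varphi)$. By a \emph{path} we mean a $1$-simplex, and we compose paths from left to right.

\begin{defi}[Obstructions]
Let $\psi$ be a vertex of $M^j$, and let $\alpha$ be a path in $M^{j-1}$ from $\varphi$ to the image of $\psi$. Lift $\alpha$ to a path $\tilde\alpha$ starting at $\varphi$. It ends at $\psi+z$ for a unique vertex $z$ of $F^j$, and we put $o(\alpha,\psi)=[z]\in\pi_0F^j$.
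\end{defi}

\begin{lem}\label{lem:obs}
The class $o(\alpha,\psi)$ depends only on $\psi$ and the homotopy class of $\alpha$. Moreover:
\begin{enumerate}
\item The rule $\partial_j[\gamma]=o(\gamma,\varphi)$ defines a homomorphism $\Pi_{j-1}\to\pi_0F^j$, and $o(\gamma\alpha,\psi)=\partial_j[\gamma]+o(\alpha,\psi)$.
\item The path $\alpha$ lifts to a path from $\varphi$ to $\psi$ if and only if $o(\alpha,\psi)=0$. If $a$ is a path in $F^j$ from $0$ to $z$, then $\tilde\alpha-a$ is such a lift.
\item The group $\Pi_j$ is a central extension of $\ker\partial_j$ by the image of $\pi_1F^j$. Its $D$th power map is bijective for every integer $D$ invertible in $R$.
\end{enumerate}
\end{lem}
\begin{proof}
Independence of the choices is homotopy lifting. For (1), if the lift of $\gamma$ ends at $\varphi+z'$, continue it by the translate of $\tilde\alpha$ by $z'$. Statement (2) is immediate. The first half of (3) is the exact sequence of a principal fibration.

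By the five lemma and induction, $\pi_qM^j$ is an $R$-module for $q\geq2$. Hence so is the image of $\pi_1F^j$, which is the cokernel of $\pi_2M^{j-1}\to\pi_1F^j$. Bijectivity of the $D$th power map passes to kernels of homomorphisms into $R$-modules, and to central extensions by $R$-modules. This proves the second half of (3) by induction.
\end{proof}

So $x^u$ is defined for $x\in\Pi_j$ and $u\in R$, and the homomorphisms above preserve these powers. In particular, $\im\partial_j$ is a submodule. If the image of $\psi$ is connected to $\varphi$ in $M^{j-1}$, we get a class
\[
  o_j(\psi)\in\pi_0F^j/\im\partial_j,
\]
independent of $\alpha$, which vanishes exactly when $\psi$ is connected to $\varphi$ in $M^j$.

\section{Paths and loops in the tower}
\label{sec:loops}

We now turn this obstruction theory into a short procedure. A map out of a finite simplicial set is stored by listing its values on the nondegenerate simplices. All bounds in this section are uniform in $j\leq k+1$.

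\subsection{Lifting}

\begin{lem}[Lifting and extension]\label{lem:lift}
Let $L\subseteq K$ be simplicial sets of dimension $O(k)$ with at most $b^{k^{O(1)}}$ nondegenerate simplices, where $b$ is as in Definition~\ref{def:step}. Suppose that the matrix of a contracting homotopy of $C(K,L)$ is given.
\begin{enumerate}
\item Given compatible maps $K\to M^{j-1}$ and $L\to M^j$, a bounded number of steps produces a lift $K\to M^j$.
\item A short procedure extends any map $L\to M^j$ to $K$.
\end{enumerate}
\end{lem}
\begin{proof}
Treat all $S$ with $|S|=j$ at once. Put $W=\Delta^S\times Y\times K$ and
\[
  U=(\partial\Delta^S\times Y\times K)\cup(\Delta^S\times*\times K)\cup(\Delta^S\times Y\times L).
\]
The data in (1) prescribe a map $U\to A_j$, or equivalently a linear map $R[U]\to A_j$, and we must extend it to $W$.

By Eilenberg--Zilber, $C(W,U)$ contracts onto $C(\Delta^S,\partial\Delta^S)\otimes\tC(Y)\otimes C(K,L)$. The given homotopy therefore yields a contracting homotopy $\eta$ of $C(W,U)$. Using the basis of nondegenerate simplices, regard $\eta$ as an operator on $C(W)$ which vanishes on $C(U)$. Then $1-\partial\eta-\eta\partial$ is a chain retraction of $C(W)$ onto $C(U)$. Applying $\Gamma$ gives a retraction $R[W]\to R[U]$, and we compose with it. Each new value is a linear combination of $b^{k^{O(1)}}$ prescribed values, so this composition is a step.

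For (2), apply (1) to $M^1,\dots,M^j$ in turn.
\end{proof}

The relative complex of a horn has two generators and differential $\pm1$. So we can lift, compose and invert paths by short procedures.

\begin{lem}[The fibres]\label{lem:fibre}
There are short procedures which compute a presentation of $\pi_0F^j$ of small size, the class of a given vertex $z$, a path from $0$ to $z$ if this class vanishes, and a small number of loops generating the module $\pi_1F^j$.
\end{lem}
\begin{proof}
Define $F'$ like $F^j$, with $B(E_j)$ in place of $A_j$. Postcomposition with the maps of Theorem~\ref{thm:models} gives weak equivalences $f:F^j\to F'$ and $g:F'\to F^j$. It also gives a path $h(z)$ from any vertex $z$ to $gfz$. For $q\leq2$, the module $F'_q$ is cut out of a free module of small rank by a small number of linear equations. Lemma~\ref{lem:smith} thus solves all four problems for $F'$.

We transport classes along $f$ and loops along $g$. If $a$ is a path from $0$ to $fz$, then $ga+s_0z-h(z)$ is a path from $0$ to $z$.
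\end{proof}

Together, these lemmas give short procedures for $o(\alpha,\psi)$ and for the lift in Lemma~\ref{lem:obs}(2).

\subsection{Interlude: large powers of loops}

Linear algebra will ask us to raise loops to powers with exponentially many digits. Repeated squaring would take one round for each digit. Instead, we build the whole squaring chain into one simplicial set and extend over it once.

\begin{lem}[Powers and products]\label{lem:powers}
Given a small number of loops $x_1,\dots,x_r$ at $\varphi$ in $M^j$ and a vector $u\in R^r$, a short procedure computes a loop $x^u$ in the class $[x_1]^{u_1}\cdots[x_r]^{u_r}$.
\end{lem}
\begin{proof}
Let $a\geq1$ be an integer with at most $b$ bits. Its binary expansion gives integers $1=a_0,a_1,\dots,a_m=a$ with $m\leq2b$, where each $a_t$ is $2a_{t-1}$ or $a_{t-1}+1$. Let $K_a$ have one vertex, edges $e_0,\dots,e_m$ and triangles $\tau_1,\dots,\tau_m$. The faces are $d_1\tau_t=e_t$ and $d_2\tau_t=e_{t-1}$, while $d_0\tau_t$ is $e_{t-1}$ in the first case and $e_0$ in the second. Then $e_t=e_0^{a_t}$ in $\pi_1K_a$.

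Put $c_0=0$, and put $c_t=2c_{t-1}-\tau_t$ or $c_t=c_{t-1}-\tau_t$ according to the case. Then $\partial c_t=e_t-a_te_0$. Up to sign, the nonzero coefficients of $c_t$ are explicit powers of $2$ not exceeding $a$. The rule $e_t\mapsto c_t$ is a contracting homotopy of $C(K_a,e_0)$. If $a$ is invertible in $R$, then $e_t\mapsto c_t-(a_t/a)c_m$ is one of $C(K_a,e_m)$.

By Lemma~\ref{lem:lift}, we can extend a loop from $e_0$ to $K_a$ and read off its $a$th power on $e_m$. We can also extend a loop from $e_m$ to $K_D$ and read off its $D$th root on $e_0$. After inverting the $x_i$ with $u_i<0$, and discarding those with $u_i=0$, we thus obtain all the powers $[x_i]^{u_i}$ in parallel.

To multiply them, attach $r-1$ edges and $r-1$ triangles to a wedge of $r$ circles, so that the new edges represent the successive partial products. The relative differential is bidiagonal with entries $\pm1$, so its inverse has entries $0$ and $\pm1$. One more application of Lemma~\ref{lem:lift} gives the product.
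\end{proof}

\subsection{Generators and paths}

For $1\leq a\leq j+1$, let $\Pi_j^a$ be the kernel of $\Pi_j\to\Pi_{a-1}$. The quotient $\Pi_j^a/\Pi_j^{a+1}$ is a submodule of the image of $\pi_1F^a$ in $\Pi_a$.

\begin{defi}[Layered systems]
A \emph{layered system} for $M^j$ is a list of loops, divided into consecutive layers $1,\dots,j$, such that the loops in layer $a$ lie in $\Pi_j^a$ and generate the module $\Pi_j^a/\Pi_j^{a+1}$.
\end{defi}

By descending induction on $a$, every element of $\Pi_j^a$ is then of the form $[x^u]$, where $x$ is the list and $u$ is supported in the layers $\geq a$.

\begin{prop}[Generators]\label{prop:gens}
A short procedure computes layered systems of small size for all the $M^j$, together with generators of the submodules $\im\partial_j$.
\end{prop}
\begin{proof}
Start with the empty system for $M^0$. Given a system $x$ for $M^{j-1}$, compute all the classes $\partial_j[x_i]$ in parallel. They generate $\im\partial_j$, since $\partial_j[x^u]=\sum_iu_i\,\partial_j[x_i]$.

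For each $a<j$, let $V_a$ be the module of vectors $u$, supported in the layers $\geq a$, for which this sum vanishes. Compute a basis of $V_a$. For each basis vector $u$, form $x^u$ and lift it to a loop in $M^j$ by Lemma~\ref{lem:obs}(2). These loops form the new layer $a$. They do generate, because
\[
  \Pi_j^a/\Pi_j^{a+1}\cong(\Pi_{j-1}^a\cap\ker\partial_j)/(\Pi_{j-1}^{a+1}\cap\ker\partial_j),
\]
and the right-hand side is the image of the linear map $V_a\to\Pi_{j-1}^a/\Pi_{j-1}^{a+1}$, $u\mapsto[x^u]$. The new layer $j$ is obtained by adding the generators of $\pi_1F^j$ to the constant loop at $\varphi$.

All layers and basis vectors are treated in parallel, so each of the $k+1$ stages is short. Each stage multiplies the number of loops by at most $k$ and then adds a small number. The number of loops therefore remains small.
\end{proof}

\begin{prop}[Paths]\label{prop:paths}
Given a vertex $\psi$ of $M^j$, a short procedure either finds a path from $\varphi$ to $\psi$, or finds the first $i\leq j$ with $o_i(\psi)\neq0$ and computes this class.
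\end{prop}
\begin{proof}
Compute the systems of Proposition~\ref{prop:gens}, and start with the constant path in $M^0$. Suppose that we have a path $\alpha$ from $\varphi$ to $\psi$ in $M^{i-1}$, and let $x$ be the layered system there. Compute $o(\alpha,\psi)$ and try to solve the linear equation
\[
  \partial_i[x^u]=-o(\alpha,\psi)
\]
for $u$. If there is no solution, we have found $o_i(\psi)\neq0$. Otherwise, form the composite of $x^u$ and $\alpha$. Its obstruction vanishes, so we can lift it to a path from $\varphi$ to $\psi$ in $M^i$. There are at most $k+1$ rounds, and each is short.
\end{proof}

\section{Computing homotopy groups and Brunerie numbers}
\label{sec:main}

\subsection{The main theorem}

We can now assemble the pieces.

\begin{thm}\label{thm:main}
Let $X$ be a finite simply connected pointed simplicial set, $k\geq2$ an integer and $p$ a prime, and let $N$ be the length of the input. Each of the following problems is solved by a uniform circuit of depth $(k\log N)^{O(1)}$ and size $N^{k^{O(1)}}$, and hence in space $(k\log N)^{O(1)}$.
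\begin{enumerate}
\item Compute $\pi_k(X)\otimes\Zp$ as a direct sum of cyclic $\Zp$-modules.
\item Given pointed simplicial maps from oriented triangulated $k$-spheres to $X$, compute a basis of the module of linear relations between their classes in $\pi_k(X)\otimes\Zp$.
\item Given two simplicial maps to $X$ from a finite simplicial set of dimension at most $k$, decide whether they become homotopic in $X_{(p)}$.
\end{enumerate}
In particular, for each fixed $k$ these problems are in $\mathsf{NC}$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:short}, it suffices to give short procedures. By Proposition~\ref{prop:conv}, we may replace the target by $T$.

For (3), let $Y$ be the source with a disjoint base point added, let $\varphi$ and $\psi$ be the two maps, and apply Proposition~\ref{prop:paths}.

For (1) and (2), let $Y_0=\Delta^{k-1}/\partial\Delta^{k-1}$ and $Y_1=Y_0\wedge(\Delta^1/\partial\Delta^1)$, and take zero maps as base points. A loop in $\Map(Y_0,T^j)$ is the same thing as a vertex of $\Map(Y_1,T^j)$, and it represents an element of $\pi_kT^j$. Proposition~\ref{prop:gens}, applied to $Y_0$, gives a small number of generators of the module $\pi_kT$.

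We add to this list the maps $\Sigma\to X\to T$ given in (2), as follows. Collapsing everything except one top simplex defines weak equivalences $\Sigma\to\Delta^k/\partial\Delta^k\leftarrow Y_1$. Let $K$ be the reduced mapping cylinder of the first. The complex $C(K,\Sigma)$ is acyclic and of small rank, so Lemma~\ref{lem:smith} provides a contracting homotopy. Extend the given map to $K$ by Lemma~\ref{lem:lift}, with $Y=\bS^0$. Then restrict it to $\Delta^k/\partial\Delta^k$ and pull it back to $Y_1$. The result represents the given class up to a known sign, which we correct by inverting the loop.

Let $y_1,\dots,y_r$ be the resulting list, and put
\[
  L_j=\ker\Bigl(R^r\to\pi_kT^j,\quad u\mapsto\sum_iu_i[y_i]\Bigr).
\]
We have $L_0=R^r$, and we compute a basis of $L_j$ from one of $L_{j-1}$. For this we use the spaces $M^j$ and $F^j$ belonging to $Y_1$. The exact sequence of $T^j\to T^{j-1}$ reads
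\[
  \pi_{k+1}T^{j-1}\xrightarrow{\ \partial_j\ }\pi_0F^j\longrightarrow\pi_kT^j\longrightarrow\pi_kT^{j-1}.
\]
It is a sequence of $R$-modules, since pointwise addition in $\pi_0F^j$ agrees with addition in the homotopy group. If $\psi+z$ is connected to $0$, then $\psi$ is connected to $-z$. Hence $-o_j$ is the inverse of the isomorphism
\[
  \pi_0F^j/\im\partial_j\cong\ker(\pi_kT^j\to\pi_kT^{j-1}).
\]
It follows that $u\mapsto o_j(y^u)$ is a linear map on $L_{j-1}$ with kernel $L_j$. We evaluate it on all basis vectors in parallel, using Lemma~\ref{lem:powers} for $Y_0$ and Proposition~\ref{prop:paths} for $Y_1$. We then compute its kernel by Lemma~\ref{lem:smith}.

After $k+1$ such rounds, we have the presentation $\pi_kT=R^r/L_{k+1}$. Its Smith normal form solves (1). Intersecting $L_{k+1}$ with the coordinates of the given maps solves (2).
\end{proof}

\subsection{Spheres}

By Serre~\cite{Ser53}, the group $\pi_k(\bS^n)$ has no $p$-torsion when $k<n+2p-3$. So only the primes $p\leq k$ matter, and we obtain integral statements.

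\begin{cor}[Homotopy groups of spheres]\label{cor:spheres}
For $2\leq n\leq k$, the group $\pi_k(\bS^n)$ can be computed in space $k^{O(1)}$. The same holds for the $k$th stable stem.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main}(1) to $X=\Delta^n/\partial\Delta^n$ and to each prime $p\leq k$ in turn. Here $N=k^{O(1)}$. By the Freudenthal suspension theorem, the $k$th stable stem is $\pi_{2k+2}(\bS^{k+2})$.
\end{proof}

When the input contains a triangulated $k$-sphere, we have $k\leq\log_2N$, and the dimension disappears from the bound altogether.

\begin{cor}[Brunerie numbers]\label{cor:brunerie}
The following problems can be solved in space $(\log N)^{O(1)}$, with $k,n\geq2$ part of the input.
\begin{enumerate}
\item Decide whether two simplicial maps from a triangulated $k$-sphere to a triangulated $n$-sphere are homotopic.
\item Let $\varphi$ and $\psi$ be pointed simplicial maps from oriented triangulated $k$-spheres to a finite simply connected simplicial set. Given that $[\varphi]$ has infinite order and that $[\psi]=\beta[\varphi]$ for some integer $\beta$, compute $\beta$.
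\end{enumerate}
\end{cor}
\begin{proof}
An element of $\pi_k(\bS^n)$ vanishes if and only if it vanishes after localisation at every prime $p\leq k$. So (1) follows from Theorem~\ref{thm:main}(3). For (2), apply Theorem~\ref{thm:main}(2) with $p=2$. The module of relations is spanned by $(\beta,-1)$, so a basis vector $(u,v)$ gives $\beta=-u/v$.
\end{proof}

\subsection{Can the prime be removed?}

For a general $X$, an integral version of Theorem~\ref{thm:main} would need an advance in arithmetic. Given positive integers $a$ and $a'$, glue the complexes $K_a$ and $K_{a'}$ of Lemma~\ref{lem:powers} along $e_0$, collapse their last edges, and suspend. The result is simply connected, has $O(\log aa')$ nondegenerate simplices, and has $\pi_2\cong\ZZ/\gcd(a,a')$. An integral version would thus compute greatest common divisors in polylogarithmic space, already for $k=2$. As far as we know, whether this is possible is an open problem.

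On the other hand, Smith normal forms are the only part of our procedure whose depth depends on the choice of ring. If we give up the bound on depth, we get the following.

\begin{prop}\label{prop:integral}
Whether two simplicial maps from a finite simplicial complex of arbitrary dimension to a finite simply connected simplicial set are homotopic can be decided in time $2^{(\log N)^{O(1)}}$.
\end{prop}
\begin{proof}
Take $R=\ZZ$ and $D=1$, and read $X$ for $X_{(p)}$. In place of Lemma~\ref{lem:smith}, use Storjohann's algorithm \cite[Chapter~8]{Sto00}. In deterministic polynomial time, it computes the Smith normal form of an integer matrix together with unimodular multipliers of height $m^{O(1)}b$. The arguments of Sections~\ref{sec:em}--\ref{sec:loops} are unchanged. Every step still satisfies Definition~\ref{def:step}(1) and takes time $(bw)^{k^{O(1)}}$. So the procedure of Proposition~\ref{prop:paths} takes time $N^{k^{O(1)}}$, and we may take $k=O(\log N)$.
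\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that the homotopy groups of spheres, and the $p$-local homotopy groups of all finite simply connected complexes, can be computed in polynomial space. The algorithm refers to objects of exponential size, but it reaches them in polynomially many rounds, so it never has to store them.

This has two consequences for computer-assisted work. First, consider a statement of the form ``$\ZZ/p^e$ occurs exactly $m$ times as a summand of $\pi_k(\bS^n)$''. Since $\mathsf{IP}=\mathsf{PSPACE}$~\cite{Sha92}, every true statement of this form has an interactive proof which a randomised verifier checks in time polynomial in $k$ and the length of the statement. Second, one cannot prove that deciding such statements needs more than polynomial time without separating $\mathsf P$ from $\mathsf{PSPACE}$.

Several questions remain. We do not know whether $\pi_k(\bS^n)$ can be computed in time subexponential in $k$; the known hardness results concern variable complexes and say nothing about spheres. Our polynomials are far too large for an implementation, and it would be useful to learn how far they can be reduced. Finally, one would like a verified evaluator of this kind inside a proof assistant. It would have to translate terms such as those of~\cite{LM23} into simplicial data, and it could then take the place of normalisation in the evaluation of Brunerie numbers.

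\begin{thebibliography}{\v{C}KM$^+$14}

\bibitem[Ani89]{Ani89}
D.~J. Anick. The computation of rational homotopy groups is \#P-hard. In \emph{Computers in Geometry and Topology}, Lecture Notes in Pure and Appl. Math. 114, pages 1--56, 1989.

\bibitem[BH19]{BH19}
J.~R. Blomquist and J.~E. Harper. Integral chains and Bousfield--Kan completion. \emph{Homology Homotopy Appl.} 21, 2019. Numbering as in arXiv:1611.04157.

\bibitem[BK72]{BK72}
A.~K. Bousfield and D.~M. Kan. \emph{Homotopy Limits, Completions and Localizations}. Lecture Notes in Math. 304, Springer, 1972.

\bibitem[Bor77]{Bor77}
A.~Borodin. On relating time and space to size and depth. \emph{SIAM J. Comput.} 6:733--744, 1977.

\bibitem[Bro57]{Bro57}
E.~H. Brown. Finite computability of Postnikov complexes. \emph{Ann. of Math.} 65:1--20, 1957.

\bibitem[Bru16]{Bru16}
G.~Brunerie. \emph{On the homotopy groups of spheres in homotopy type theory}. PhD thesis, Universit\'e Nice Sophia Antipolis, 2016. arXiv:1606.05916.

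\bibitem[\v{C}KM$^+$14]{CKM14}
M.~\v{C}adek, M.~Kr\v{c}\'al, J.~Matou\v{s}ek, L.~Vok\v{r}\'inek and U.~Wagner. Polynomial-time computation of homotopy groups and Postnikov systems in fixed dimension. \emph{SIAM J. Comput.} 43:1728--1780, 2014. arXiv:1211.3093.

\bibitem[Coo85]{Coo85}
S.~A. Cook. A taxonomy of problems with fast parallel algorithms. \emph{Inform. and Control} 64:2--22, 1985.

\bibitem[DP61]{DP61}
A.~Dold and D.~Puppe. Homologie nicht-additiver Funktoren. Anwendungen. \emph{Ann. Inst. Fourier} 11:201--312, 1961.

\bibitem[Dun97]{Dun97}
B.~I. Dundas. Relative K-theory and topological cyclic homology. \emph{Acta Math.} 179:223--242, 1997.

\bibitem[EM54]{EM54}
S.~Eilenberg and S.~Mac Lane. On the groups $H(\Pi,n)$, II. \emph{Ann. of Math.} 60:49--139, 1954.

\bibitem[FV20]{FV20}
M.~Filakovsk\'y and L.~Vok\v{r}\'inek. Are two given maps homotopic? An algorithmic viewpoint. \emph{Found. Comput. Math.} 20:311--330, 2020.

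\bibitem[GR08]{GR08}
A.~Gabizon and R.~Raz. Deterministic extractors for affine sources over large fields. \emph{Combinatorica} 28:415--440, 2008.

\bibitem[Gug72]{Gug72}
V.~K. A.~M. Gugenheim. On the chain-complex of a fibration. \emph{Illinois J. Math.} 16:398--414, 1972.

\bibitem[KMS13]{KMS13}
M.~Kr\v{c}\'al, J.~Matou\v{s}ek and F.~Sergeraert. Polynomial-time homology for simplicial Eilenberg--MacLane spaces. \emph{Found. Comput. Math.} 13:935--963, 2013.

\bibitem[LM23]{LM23}
A.~Ljungstr\"om and A.~M\"ortberg. Formalising and computing the fourth homotopy group of the 3-sphere in Cubical Agda. arXiv:2302.00151. Extended version of a paper in LICS 2023.

\bibitem[LS87]{LS87}
L.~Lambe and J.~Stasheff. Applications of perturbation theory to iterated fibrations. \emph{Manuscripta Math.} 58:363--376, 1987.

\bibitem[Mat13]{Mat13}
J.~Matou\v{s}ek. Computing higher homotopy groups is W[1]-hard, 2013. arXiv:1304.7705.

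\bibitem[May67]{May67}
J.~P. May. \emph{Simplicial Objects in Algebraic Topology}. Van Nostrand, 1967.

\bibitem[Mul87]{Mul87}
K.~Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. \emph{Combinatorica} 7:101--104, 1987.

\bibitem[RS02]{RS02}
J.~Rubio and F.~Sergeraert. Constructive algebraic topology. \emph{Bull. Sci. Math.} 126:389--412, 2002.

\bibitem[RS17]{RS17}
A.~Romero and F.~Sergeraert. A Bousfield--Kan algorithm for computing the effective homotopy of a space. \emph{Found. Comput. Math.} 17:1335--1366, 2017.

\bibitem[Ser53]{Ser53}
J.-P. Serre. Groupes d'homotopie et classes de groupes ab\'eliens. \emph{Ann. of Math.} 58:258--294, 1953.

\bibitem[Sha92]{Sha92}
A.~Shamir. IP = PSPACE. \emph{J. ACM} 39:869--877, 1992.

\bibitem[Sto00]{Sto00}
A.~Storjohann. \emph{Algorithms for Matrix Canonical Forms}. PhD thesis, ETH Z\"urich, 2000.

\end{thebibliography}

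\end{document}
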